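# Minimax polynomial rates of random walk Metropolis algorithms for radially decaying targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For polynomial target densities on the line, heavy-tailed proposals give the random walk Metropolis algorithm arbitrarily high polynomial order. We determine how much of this survives in $\mathbb R^d$, $d\ge2$. Consider log-Lipschitz densities which decay along rays at least as fast as $|x|^{-d-\delta}$ and have mass $O(R^{-r})$ outside the ball of radius $R$. The supremum of the orders that can be guaranteed in total variation is $\max\{r,\delta+\theta\}/\theta$. Here $\theta=\min\{2,(d-1)/2\}$ if the proposal may depend on the target, and $\theta=\min\{2,d-1\}$ if it is fixed in advance. The lower bounds hold for all symmetric proposal distributions, without moment or density assumptions. For $d\ge5$ the class contains targets on which no proposal has a better exponent than the Gaussian.

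*Keywords:* fractal percolation; heavy-tailed proposals; Metropolis algorithms; polynomial ergodicity

## 1. Introduction

Let $\pi$ be a positive continuous probability density on $\mathbb R^d$, $d\ge2$, and let $Q$ be any symmetric probability measure on $\mathbb R^d$. From the state $x$, the random walk Metropolis chain $\mathbf X=(X_n)$ draws $v$ from $Q$ and moves to $x+v$ with probability $\min\{1,\pi(x+v)/\pi(x)\}$. Otherwise it stays at $x$. We write $P$ for its kernel, $\pi$ also for the target distribution, and $\tau_C=\inf\{n\ge1:X_n\in C\}$.

As in Jarner and Tweedie (2003), the chain is *polynomially ergodic of order* $(\alpha,\beta)$, where $\alpha,\beta\ge0$, if it is $\psi$-irreducible and aperiodic and some small set $C$ satisfies

$$\sup_{x\in C}\mathsf E_x\Big[\sum_{k=0}^{\tau_C-1}(k+1)^\beta(1+|X_k|)^\alpha\Big]<\infty. \tag{1}$$

Order $(0,\beta)$ gives convergence in total variation at rate $o(n^{-\beta})$ from $\pi$-almost every starting point.

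Jarner and Tweedie showed that (1) forces $\pi$ to have a moment of order $\alpha+\eta\beta$, where $\eta\in(0,2]$ is governed by the tails and the drift of the increments. Their restriction on $\beta$ disappears as the proposal becomes heavier and $\eta$ tends to zero. For polynomial targets on a half-line this is the truth: the upper bounds of Jarner and Roberts (2007) match it, and any order can be reached. This fact is a standard argument for heavy-tailed proposals (see Sherlock *et al.* 2010). Jarner and Tweedie remark that the sufficiency half is hard to carry to higher dimensions. We show that it is false there, and we find the constant that replaces $\eta$ when the proposal is chosen as well as possible.

For $0<\delta\le r$, let $\mathcal P(\delta,r)$ be the class of densities satisfying the following conditions.

- **(A1)** $\log\pi$ is Lipschitz, with some constant $L$.
- **(A2)** For some $R_0$, $\ \pi(tx)\le t^{-d-\delta}\pi(x)$ whenever $|x|\ge R_0$ and $t\ge1$.
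- **(A3)** $\pi(|x|>R)=O(R^{-r})$ as $R\to\infty$.

For smooth densities, (A2) says that $x\cdot\nabla\log\pi(x)\le-(d+\delta)$ outside a ball. Conditions of this kind are usual in the study of polynomial ergodicity of diffusions (Veretennikov 1997; Fort and Roberts 2005). Since (A2) implies (A3) with $r=\delta$, the choice $r=\delta$ adds no assumption. The class contains the multivariate $t$ densities with $r>\delta$ degrees of freedom, and products of $d$ univariate ones when $r>\delta+d-1$. No symmetry is required.

Put

$$\theta_0=\min\{2,d-1\},\qquad \theta_1=\min\Big\{2,\frac{d-1}2\Big\},\qquad s(\theta)=\max\{r,\delta+\theta\},$$

and let $\beta(\pi,Q)$ be the supremum of the $\beta$ for which the chain has order $(0,\beta)$, or zero if there are none. We prove that

$$\inf_{\pi\in\mathcal P(\delta,r)}\ \sup_Q\ \beta(\pi,Q)=\frac{s(\theta_1)}{\theta_1},\qquad \sup_Q\ \inf_{\pi\in\mathcal P(\delta,r)}\beta(\pi,Q)=\frac{s(\theta_0)}{\theta_0}. \tag{2}$$

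The two constants are as follows.

| $d$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| $\theta_0$ (proposal fixed in advance) | 1 | 2 | 2 | 2 |
| $\theta_1$ (proposal adapted to $\pi$) | 1/2 | 1 | 3/2 | 2 |

Thus knowledge of the target improves the worst-case order exactly in dimensions two, three and four. For $\theta=\theta_0$ or $\theta_1$ and $r\ge\delta+\theta$, we also find the whole region of guaranteed orders: apart from its boundary line, it is $\alpha+\theta\beta<r$. For $r<\delta+\theta$ our bounds agree when $\alpha=0$ but leave a gap when $\alpha>0$.

Upper bounds for multidimensional targets have been obtained from drift conditions by Jarner and Roberts (2007) and Douc *et al.* (2004), and from weak Poincaré inequalities by Andrieu *et al.* (2023). Lower bounds later than those of Jarner and Tweedie include the conductance bounds of Andrieu *et al.* (2022), which depend on the tails of the jumps. Brešar *et al.* (2025) obtain lower bounds from drift conditions verified for a given kernel. Kamatani (2014) optimizes over proposals for heavy-tailed targets, but his subject is the scaling as $d\to\infty$. To our knowledge, no earlier result determines the optimal polynomial order over all proposals for a general class of targets in a fixed dimension $d\ge2$.

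Section 2 reduces both directions to estimates of Dirichlet forms. The tools there are standard (Röckner and Wang 2001; Andrieu *et al.* 2023) and are adapted to the definition (1).

Section 3 constructs the proposals. At distance $\rho$ from the origin, a level set of $\pi$ is covered by some number $N$ of radial tubes of unit width. Jumps along the tubes leave this region in about $N$ steps, isotropic jumps in about $\rho^{d-1}/N$ steps, and short jumps in about $\rho^2$ steps. The least of these three numbers is at most $\rho^{\theta_1}$.

Section 4 shows that no other strategy does better. The main step is to construct a star-shaped set which has small overlap with every one of its translates. Section 5 collects the consequences for sampling.

We write $A\lesssim B$ if $A\le cB$ for a constant $c$ independent of the running variables, and $A\asymp B$ if this holds in both directions. Constants may depend on $d$, on the target and the proposal, and on auxiliary exponents such as $\epsilon$. The open ball with centre $x$ and radius $R$ is $B(x,R)$, and vol denotes Lebesgue measure.

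## 2. Return times and Dirichlet forms

The kernel $P$ is self-adjoint on $L^2(\pi)$, with Dirichlet form

$$\mathcal E_Q(f)=\langle f,(I-P)f\rangle=\frac12\iint(f(x+v)-f(x))^2\min\{\pi(x),\pi(x+v)\}\,dx\,Q(dv).$$

This form is linear in $Q$. For a set $C$, the killed operator $Kf=1_{C^c}P(1_{C^c}f)$ is a self-adjoint contraction, and $\langle f,(I-K)f\rangle=\mathcal E_Q(f)$ when $f$ vanishes on $C$.

The chain is of random walk type for every $Q$. Lemmas 2.1 and 3.1 of Jarner and Tweedie (2003) therefore give the following.

**Lemma 2.1.** *If $\mathbf X$ is polynomially ergodic of order $(\alpha,\beta)$, then there is a bounded set $C$ such that*

$$\sum_{k\ge0}\Delta_k\,\mathsf E_\pi[|X_k|^\alpha;\ \tau_C>k]<\infty, \tag{3}$$

*where $\Delta_0=1$ and $\Delta_k=(k+1)^\beta-k^\beta$ for $k\ge1$.*

**Lemma 2.2.** *Let $s,\theta>0$. Suppose that for all large $R$ there is a function $f_R:\mathbb R^d\to[0,1]$, vanishing on $B(0,R)$, such that for every $\epsilon>0$,*

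$$\pi(f_R^2)\asymp\pi(f_R)\asymp R^{-s},\qquad \mathcal E_Q(f_R)\lesssim R^{-s-\theta+\epsilon}.$$

*If $\mathbf X$ is polynomially ergodic of order $(\alpha,\beta)$, then $\alpha+\theta\beta\le s$. Moreover, for every $\epsilon>0$ and all large $n$,*

$$\int\|P^n(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx)\ge n^{-s/\theta-\epsilon}. \tag{4}$$

*Proof.* Take $C$ from Lemma 2.1, and take $R$ so large that $C\subset B(0,R)$. For $\lambda\in[-1,1]$ and $k\ge0$ we have $\lambda^k\ge1-k(1-\lambda)$. By the spectral theorem, for $\epsilon<\theta$ and a suitable $c>0$,

$$\langle f_R,K^kf_R\rangle\ge\pi(f_R^2)-k\,\mathcal E_Q(f_R)\gtrsim R^{-s}\qquad(0\le k\le cR^{\theta-\epsilon}). \tag{5}$$

Since $\mathsf E_\pi[|X_k|^\alpha;\tau_C>k]\ge R^\alpha\langle f_R,K^kf_R\rangle$, the sum in (3) is at least a constant times $R^{\alpha-s+(\theta-\epsilon)\beta}$. Letting $R\to\infty$ and then $\epsilon\to0$ proves the first claim.

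The bound (5) also holds with $P$ in place of $K$. The left side of (4) is at least $\langle f_R,P^nf_R\rangle-\pi(f_R)^2$, and $\pi(f_R)^2\lesssim R^{-2s}$. Taking $R=(n/c)^{1/(\theta-\epsilon)}$ with $\epsilon$ small proves (4). $\square$

Call $Q$ *regular* if it has a positive continuous density $q$ with $q(v)\lesssim\int_{B(0,1)}q(v+h)\,dh$ uniformly in $v$. Densities with Lipschitz logarithm are regular. So are nondegenerate centred Gaussian densities, for which $q(v+h)+q(v-h)\gtrsim q(v)$ when $|h|\le1$.

**Lemma 2.3.** *Assume* (A3), *let $Q$ be regular, and let $C$ be a closed ball. Suppose that $b>0$ and that, for every $\epsilon>0$,*

$$\pi(f^2)\lesssim t^{1+\epsilon}\mathcal E_Q(f)+t^{-b+\epsilon} \tag{6}$$

*for all $t\ge2$ and all measurable $f:\mathbb R^d\to[0,1]$ vanishing on $C$. Then $\mathbf X$ is polynomially ergodic of order $(\alpha,\beta)$ whenever $\alpha/r+\beta/b<1$.*

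*Proof.* Positivity and continuity of $\pi$ and $q$ make the chain irreducible and aperiodic, and make $C$ small.

Put $u_n=K^n1_{C^c}$, so that $u_n(x)=\mathsf P_x(X_0,\dots,X_n\notin C)$. The sequence $a_n=\pi(u_n)$ is non-increasing. By self-adjointness,

$$\pi(u_n^2)=a_{2n},\qquad \mathcal E_Q(u_n)=a_{2n}-a_{2n+1}\le a_{2n}-a_{2n+2}.$$

Let $c\ge1$ be the constant in (6), and put $T=ct^{1+\epsilon}$. Applying (6) to $u_n$ gives

$$a_{2n+2}\le(1-1/T)a_{2n}+ct^{-b+\epsilon}/T,$$

and hence $a_{2n}\le e^{-n/T}+ct^{-b+\epsilon}$. The choice $t=n^{1/(1+2\epsilon)}$ shows that $a_n\lesssim n^{-b'}$ for every $b'<b$.

Let $w(x)=(1+|x|)^\alpha$ and $z_k=\pi(wu_k)$. Hölder's inequality and (A3) give $z_k\lesssim a_k^{1-\alpha/r'}$ for $\alpha<r'<r$. As $\alpha/r+\beta/b<1$, there is therefore a $\gamma>\beta$ such that

$$z_k\lesssim(k+1)^{-\gamma}. \tag{7}$$

For $k\ge1$ let $g_k(x)=\mathsf E_x[w(X_k);\tau_C>k]$. By reversibility, $z_k=\mathsf E_\pi[w(X_k);X_0,\dots,X_k\notin C]$. Stationarity then gives

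$$\int_Cg_k\,d\pi=z_{k-1}-z_k.$$

Let $C'=C+B(0,1)$. For $x\in C$, regularity gives $P(x,\cdot)\lesssim\int_{C'}\pi(dx')P(x',\cdot)$ as measures on $C^c$. Hence $\sup_Cg_k\lesssim\int_{C'}g_k\,d\pi$. The density of moves from $C$ to $C'\setminus C$ is bounded below, so the Markov property gives $\int_{C'\setminus C}g_k\,d\pi\lesssim\int_Cg_{k+1}\,d\pi$. Altogether,

$$\sup_Cg_k\lesssim z_{k-1}-z_{k+1}.$$

Sum this over the blocks $2^j\le k<2^{j+1}$ and use (7). We obtain $\sum_{k\geq1}(k+1)^\beta\sup_Cg_k\lesssim\sum_j2^{j(\beta-\gamma)}<\infty$, which proves (1). $\square$

## 3. Sufficient conditions for polynomial ergodicity

Let $Q_0$ be the proposal with density

$$q_0(v)\propto(1+|v|)^{-d}\{\log(2+|v|)\}^{-2}.$$

**Theorem 3.1.** *Let $d\ge2$ and $\pi\in\mathcal P(\delta,r)$.*

(i) *With proposal $Q_0$, the chain is polynomially ergodic of order $(\alpha,\beta)$ whenever $\alpha/r+\theta_0\beta/s(\theta_0)<1$.*

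(ii) *There is a regular proposal, depending only on $\pi$, for which the chain is polynomially ergodic of order $(\alpha,\beta)$ whenever $\alpha/r+\theta_1\beta/s(\theta_1)<1$.*

We may enlarge $R_0$ so that $R_0=2^{j_0}$ for an integer $j_0\ge1$, and so that $\pi\le1$ outside $B(0,R_0)$. Throughout this section, $C$ is the closed ball of radius $4R_0$ about the origin, and $f:\mathbb R^d\to[0,1]$ is measurable and vanishes on $C$. Note that (A2) implies $\pi(x)\lesssim|x|^{-d-\delta}$ for $|x|\ge R_0$.

We first treat short jumps.

**Lemma 3.2.** *If $Q$ is regular, then for $R\ge R_0$,*

$$\int_{B(0,R)}f^2\,d\pi\lesssim R^2\,\mathcal E_Q(f).$$

*Proof.* Let $\chi$ be a smooth probability density supported in $B(0,1)$, and put $F=f*\chi$. Then $F=0$ on $B(0,R_0)$. The quantities $F(x)-f(x)$ and $\nabla F(x)$ are the integrals of $f(x-v)-f(x)$ against $\chi(v)$ and $\nabla\chi(v)$. The Cauchy–Schwarz inequality, (A1) and the lower bound for $q$ on $B(0,1)$ give

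$$\int\{(F-f)^2+|\nabla F|^2\}\,d\pi\lesssim\mathcal E_Q(f).$$

For a unit vector $\omega$ and $R_0\le u\le R$,

$$F(u\omega)^2\le R\int_{R_0}^u|\nabla F(z\omega)|^2\,dz.$$

By (A2), the function $u^{d-1}\pi(u\omega)$ is non-increasing on $[R_0,\infty)$. Multiply the last display by this function and integrate over $u$ and $\omega$. This gives $\int_{B(0,R)}F^2d\pi\le R^2\int|\nabla F|^2d\pi$, and the lemma follows. $\square$

Long jumps are handled by a path argument of the type used by Diaconis and Saloff-Coste (1993).

**Lemma 3.3.** *Let $A_0,\dots,A_m$ have finite positive volume, with $A_m\subset C$, and let $Q$ have density $q$. Suppose that $\kappa,p_0,\dots,p_{m-1}>0$ and that, for $0\le i<m$,*

$$\pi\ge p_i\ \text{ on }A_i\cup A_{i+1},\qquad q\ge\frac{\kappa}{\operatorname{vol}(A_{i+1})}\ \text{ on }A_{i+1}-A_i.$$

*Then*

$$\int_{A_0}f^2\,dx\le\frac{2m}{\kappa}\,\mathcal E_Q(f)\sum_{i<m}\frac{\operatorname{vol}(A_0)}{p_i\operatorname{vol}(A_i)}.$$

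*Proof.* Let $Y_0,\dots,Y_m$ be independent, with $Y_i$ uniform on $A_i$. Since $f(Y_m)=0$,

$$\mathsf Ef(Y_0)^2\le m\sum_{i<m}\mathsf E(f(Y_{i+1})-f(Y_i))^2.$$

The hypotheses bound the $i$th expectation by $2\mathcal E_Q(f)/\{\kappa p_i\operatorname{vol}(A_i)\}$. $\square$

Partition the set $\{|x|\ge4R_0\}$ into the cells

$$A_{jk}=\{x:\ 2^j\le|x|<2^{j+1},\ e^{-k}<\pi(x)\le e^{1-k}\}\qquad(j\ge j_0+2,\ k\ge1).$$

**Lemma 3.4.** *For each non-empty cell $A=A_{jk}$ there are an integer $N=N_{jk}\ge1$ and a proposal $Q_{jk}$ such that, with $\rho=2^j$,*

$$\pi(A)\lesssim N\rho^{1-d-\delta}, \tag{8}$$

$$\int_Af^2\,d\pi\lesssim j^4\,\frac{\rho^{d-1}}N\,\mathcal E_{Q_0}(f), \tag{9}$$

$$\int_Af^2\,d\pi\lesssim j^3N\,\mathcal E_{Q_{jk}}(f). \tag{10}$$

*The constants do not depend on $j$, $k$ or $f$. The $Q_{jk}$ have uniformly bounded densities with $1$-Lipschitz logarithms.*

*Proof.* Put $p=e^{-k}$ and $m=j-j_0$. Choose a maximal family $x_1,\dots,x_N\in A$ whose directions $\omega_l=x_l/|x_l|$ are at mutual distance at least $1/\rho$. Define

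$$T_0^l=\{x\in A:\ |x/|x|-\omega_l|<1/\rho\},$$

$$T_i^l=\{t\omega_l:\ 2^{-i}\rho\le t\le2^{1-i}\rho\}+B(0,1)\qquad(1\le i\le m).$$

The sets $T_0^l$ cover $A$. Each lies within distance $2$ of the segment $\{t\omega_l:\rho\le t\le2\rho\}$, and so has volume $O(\rho)$. Thus $\operatorname{vol}(A)\lesssim N\rho$. Since $p<\pi(x_1)\lesssim\rho^{-d-\delta}$, this proves (8).

For $i\ge1$ we have $\operatorname{vol}(T_i^l)\asymp2^{-i}\rho$, and $T_m^l\subset C$. By (A2), applied along the ray through $x_l$, and by (A1),

$$\pi\ge p_i:=e^{-L}2^{(i-1)d}p\quad\text{on }T_i^l\qquad(0\le i\le m). \tag{11}$$

To prove (9), we may assume $\operatorname{vol}(A)>0$. Apply Lemma 3.3 with $A_i=\bigcup_lT_i^l$, so that $A_0=A$. For $i\ge1$, the set $A_i$ contains the $N$ disjoint sets

$$\{t\omega:\ 2^{-i}\rho\le t\le2^{1-i}\rho,\ |\omega|=1,\ |\omega-\omega_l|<1/(2\rho)\},\qquad l=1,\dots,N.$$

Each of them has volume of order $2^{-id}\rho$. Hence $\operatorname{vol}(A_i)\gtrsim2^{-id}N\rho$ for $i\ge1$, and $p_i\operatorname{vol}(A_i)\gtrsim p\operatorname{vol}(A_0)$ for all $i$. On $A_{i+1}-A_i$,

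$$q_0\gtrsim(2^{-i}\rho)^{-d}j^{-2}\gtrsim\frac{N\rho^{1-d}j^{-2}}{\operatorname{vol}(A_{i+1})}.$$

Lemma 3.3 applies with $\kappa\asymp N\rho^{1-d}j^{-2}$. Since $\pi\le ep$ on $A$ and $m\le j$, it gives (9).

To prove (10), let $S_i^l=\{t\omega_l:|t|\le2^{1-i}\rho\}$ for $0\le i<m$. Let $q_i^l$ be the probability density proportional to $\exp\{-\operatorname{dist}(v,S_i^l)\}$. It is symmetric, and its normalizing integral is of order $2^{-i}\rho$. The set $T_{i+1}^l-T_i^l$ lies within distance $3$ of $S_i^l$, so $q_i^l\gtrsim1/\operatorname{vol}(T_{i+1}^l)$ on that set.

Let $Q^l$ have density $m^{-1}\sum_{i<m}q_i^l$. By (11), $p_i\operatorname{vol}(T_i^l)\gtrsim p\operatorname{vol}(T_0^l)$. Lemma 3.3, with $A_i=T_i^l$ and $\kappa\asymp1/m$, gives

$$\int_{T_0^l}f^2\,d\pi\lesssim m^3\,\mathcal E_{Q^l}(f).$$

This is trivial if $T_0^l$ is a null set. Summing over $l$ proves (10) with $Q_{jk}=N^{-1}\sum_lQ^l$. The last assertion of the lemma holds for each $q_i^l$ and is preserved by mixing. $\square$

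*Proof of Theorem 3.1.* For (i), put

$$\theta=\theta_0,\qquad Q=Q_0,\qquad t_{jk}=\min\{\rho^2,\ \rho^{d-1}/N_{jk}\}.$$

For (ii), put

$$\theta=\theta_1,\qquad Q=\tfrac12Q_0+c\sum_{j,k}(jk)^{-2}Q_{jk},\qquad t_{jk}=\min\{\rho^2,\ \rho^{d-1}/N_{jk},\ N_{jk}\}.$$

Here $\rho=2^j$, the sum is over non-empty cells, and $c$ is a normalizing constant. In both cases $Q$ has a log-Lipschitz density and is regular. Lemmas 3.2 and 3.4 and the linearity of $\mathcal E_Q$ in $Q$ give

$$\int_{A_{jk}}f^2\,d\pi\lesssim j^5k^2\,t_{jk}\,\mathcal E_Q(f). \tag{12}$$

From the definition of $t_{jk}$, (A3) and (8),

$$t_{jk}\le\rho^\theta,\qquad \pi(A_{jk})\lesssim\min\{\rho^{-r},\ \rho^{-\delta}/t_{jk}\}. \tag{13}$$

Put $b=s(\theta)/\theta$ and let $t\ge2$. For a large constant $\Lambda$, the cells with $j>\Lambda\log t$ have total mass $O(t^{-b})$ by (A3). The other cells lie in a ball whose volume is polynomial in $t$. So, for a large constant $\Lambda'$, those among them with $k>\Lambda'\log t$ also have total mass $O(t^{-b})$.

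There remain $O(\log^2t)$ cells. To those with $t_{jk}\le t$ we apply (12). If $t_{jk}>t$, then (13) gives $\rho>t^{1/\theta}$ and

$$\pi(A_{jk})\lesssim\min\{t^{-r/\theta},\ t^{-1-\delta/\theta}\}=t^{-b}.$$

Consequently

$$\pi(f^2)\lesssim t(\log t)^9\,\mathcal E_Q(f)+(\log t)^2\,t^{-b},$$

and Lemma 2.3 completes the proof. $\square$

## 4. Necessary conditions for polynomial ergodicity

**Theorem 4.1.** *Let $d\ge2$ and $0<\delta\le r$.*

(i) *Put $\theta=\theta_0$ and $s=s(\theta_0)$. For every symmetric probability measure $Q$ there is a target $\pi\in\mathcal P(\delta,r)$, with $\pi(|x|>R)\asymp R^{-s}$, such that polynomial ergodicity of order $(\alpha,\beta)$ implies $\alpha+\theta\beta\le s$.*

(ii) *Put $\theta=\theta_1$ and $s=s(\theta_1)$. There is a single target $\pi\in\mathcal P(\delta,r)$, with $\pi(|x|>R)\asymp R^{-s}$, such that for every symmetric probability measure $Q$, polynomial ergodicity of order $(\alpha,\beta)$ implies $\alpha+\theta\beta\le s$.*

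*In both cases the total variation bound* (4) *holds.*

### 4.1. Targets concentrated near star-shaped sets

Let $H\subset\mathbb R^d$ be non-empty and star-shaped, meaning that $tH\subset H$ for $0\le t\le1$. Write $D(x)=\operatorname{dist}(x,H)$. For $\rho\ge1$ and $\eta>0$, define the smoothed overlap

$$O_{\rho,\eta}(v)=\int_{|y|\le\rho,\ |y-v|\le\rho}e^{-\eta D(y)-\eta D(y-v)}\,dy.$$

It is non-decreasing in $\rho$ and non-increasing in $\eta$.

**Lemma 4.2.** *Let $0<\theta\le2$, $\theta<d$ and $s=s(\theta)$. Suppose that*

$$\int_{B(0,\rho)}e^{-D(x)}\,dx\asymp\rho^{d-\theta}\qquad(\rho\ge1). \tag{14}$$

*Put $a=d+s-\theta$. Then the density*

$$\pi(x)\propto\max\{1,|x|\}^{-a}e^{-D(x)}$$

*belongs to $\mathcal P(\delta,r)$ and satisfies $\pi(|x|>R)\asymp R^{-s}$. The hypotheses of Lemma 2.2 hold for every proposal $Q$ such that, for all $\eta>0$,*

$$\int(1+|v|)^\theta\,O_{\rho,\eta}(v)\,Q(dv)\lesssim\rho^{d-\theta+\eta}\qquad(\rho\ge1). \tag{15}$$

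*Proof.* Condition (A1) is clear. Since $H$ is star-shaped, $D(tx)\ge D(x)$ for $t\ge1$. As $a\ge d+\delta$, this gives (A2).

Summing (14) over dyadic shells shows that $\pi$ is integrable and that $\pi(|x|>R)\lesssim R^{-s}$. In particular (A3) holds. For a large constant $\Lambda$, (14) also gives $\int_{R<|x|<\Lambda R}e^{-D}\gtrsim R^{d-\theta}$. Hence $\pi(|x|>R)\gtrsim R^{-s}$.

For $R\geq1$ let $f_R(x)=\min\{1,(|x|/R-1)^+\}$. Then $\pi(f_R^2)\asymp\pi(f_R)\asymp R^{-s}$. Since $\theta\le2$,

$$(f_R(y)-f_R(y-v))^2\le\min\{1,|v|/R\}^2\le R^{-\theta}(1+|v|)^\theta.$$

The left side vanishes unless the larger of $|y|$ and $|y-v|$ belongs to $(\rho/2,\rho]$ for one of $\rho=2R,4R,\dots$. In that case, let $z$ be the point of larger norm and $z'$ the other. For $\eta\le1/2$,

$$\min\{\pi(z),\pi(z')\}\le\pi(z)^{1-\eta}\pi(z')^\eta\lesssim\rho^{-a(1-\eta)}e^{-\eta D(z)-\eta D(z')}.$$

By (15), for small $\eta$,

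$$\mathcal E_Q(f_R)\lesssim R^{-\theta}\sum_{\rho=2R,4R,\dots}\rho^{-s+(a+1)\eta}\lesssim R^{-s-\theta+(a+1)\eta}.\qquad\square$$

*Proof of Theorem 4.1(i).* Let $H$ be a uniformly random linear subspace of codimension $\theta=\theta_0\in\{1,2\}$. Then (14) holds. Since $D(y)+D(y-v)\ge D(v)$,

$$O_{\rho,\eta}(v)\lesssim\rho^{d-\theta}e^{-\eta D(v)/2}.$$

For $v\neq0$, the ratio $D(v)/|v|$ is distributed as the length of the projection of a uniform unit vector onto $\theta$ coordinates. Thus $\mathsf P(D(v)\le t)\lesssim(t/|v|)^\theta$, and $\mathsf Ee^{-\eta D(v)/2}\lesssim(1+|v|)^{-\theta}$.

By Fubini's theorem, $\int(1+|v|)^\theta e^{-\eta D(v)/2}Q(dv)$ is almost surely finite for all rational $\eta>0$. Any such $H$ satisfies (15), and Lemmas 4.2 and 2.2 apply. $\square$

A subspace cannot prove part (ii), because a proposal adapted to $\pi$ can jump along it. We need a set which no translation comes close to preserving.

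### 4.2. A star-shaped set with small overlaps

**Proposition 4.3.** *Let $0<\theta\le(d-1)/2$. There is a star-shaped set $H\subset\mathbb R^d$ which satisfies* (14) *and such that, for every $\eta>0$,*

$$\sup_{v\in\mathbb R^d}(1+|v|)^\theta\,O_{\rho,\eta}(v)\lesssim\rho^{d-\theta+\eta}\qquad(\rho\ge1). \tag{16}$$

The set is built from the fractal percolation of Mandelbrot (1974). The use of randomness to obtain few additive coincidences goes back to Erdős and Rényi (1960), and Shmerkin and Suomala (2020) study related intersections for random fractals. We bound high moments by successive conditioning, as Janson *et al.* (2004) do for subgraph counts.

Put $\nu=d-1$. Consider the cone of points

$$x=t(1,\xi),\qquad t>0,\quad\xi\in[0,1)^\nu,$$

on which $dx=t^\nu\,dt\,d\xi$. We call $\xi$ the *direction* of $x$. The *level* of $x$ is $i=\max\{0,\lfloor\log_2t\rfloor\}$. The *path* of $x$ is the sequence of the $i$ dyadic subcubes of $[0,1)^\nu$, of sides $2^{-1},\dots,2^{-i}$, which contain $\xi$. The path of a point of level zero is empty.

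Declare each dyadic cube of side at most $1/2$ *open* with probability $2^{-\theta}$, independently of the others. Let $H$ consist of the origin and the points of the cone whose paths contain only open cubes. Moving a point towards the origin can only shorten its path, so $H$ is star-shaped. Let $H_m$ be the part of $H$ at levels at most $m$, and put

$$G_m(v)=\operatorname{vol}(H_m\cap(H_m+v)).$$

**Lemma 4.4.** *Let $0<\theta\le\nu/2$. For each integer $k\ge1$ there is a constant $c_k$ such that, for all $m\ge0$ and $v\in\mathbb R^d$,*

$$\mathsf E\,G_m(v)^k\le\big\{c_k(m+1)^4\,2^{m(d-\theta)}(1+|v|)^{-\theta}\big\}^k.$$

*Proof.* Let $\mathcal F$ be a union of at most $2k$ paths. We claim that

$$\mathsf E[G_m(v)\mid\text{all cubes in }\mathcal F\text{ are open}]\lesssim k(m+1)^4\,2^{m(d-\theta)}(1+|v|)^{-\theta}, \tag{17}$$

with a constant depending only on $d$ and $\theta$. The lemma follows from this. Indeed, $\mathsf EG_m(v)^k$ is the integral over $y_1,\dots,y_k$ of the probability that all the points $y_l$ and $y_l-v$ belong to $H_m$. We integrate out $y_k,y_{k-1},\dots,y_1$ in turn, each time taking $\mathcal F$ to be the union of the paths of the points with smaller index.

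The left side of (17) is the integral over $y$ of the conditional probability that $y$ and $x=y-v$ both lie in $H_m$. By the symmetry between $v$ and $-v$, it is enough to treat the region where $y$ has level $i\le m$ and $x$ has level $i'\le i$.

Let $j$ be the number of cubes in the path of $y$ which belong to $\mathcal F$. Let $j'$ be the number of cubes in the path of $x$ which belong either to $\mathcal F$ or to the path of $y$. In both cases these cubes form an initial segment of the path. Put

$$\rho=2^i,\qquad u=2^{i'},\qquad h=2^{i-j},\qquad h'=2^{i'-j'}.$$

Then $1\le h,h',u\le\rho$, and the conditional probability is exactly $(hh')^{-\theta}$.

Fix $(i,i',j,j')$, and let $Y$ be the set of $y$ with these indices. We may assume that $Y$ is non-empty, so that $|v|\lesssim\rho$. Since $y-v$ has level $i'$, the first coordinate of $y$ lies in an interval of length at most $2u$. The direction of $y$ lies in one of at most $2k$ cubes of side $2^{-j}$. Hence

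$$\operatorname{vol}(Y)\lesssim ku\rho^\nu2^{-j\nu}=kuh^\nu. \tag{18}$$

We split $Y$ into two parts.

Let $Y_1$ be the part where $j'=0$ or the $j'$th cube in the path of $x$ belongs to $\mathcal F$. There the direction of $x$ lies in one of at most $2k$ cubes of side $2^{-j'}$, so $\operatorname{vol}(Y_1)\lesssim ku(h')^\nu$. Take the geometric mean of this bound and (18). Since $\theta\le\nu/2$,

$$\operatorname{vol}(Y_1)(hh')^{-\theta}\lesssim ku(hh')^{\nu/2-\theta}\le k\rho^{d-2\theta}\lesssim k\rho^{d-\theta}(1+|v|)^{-\theta}. \tag{19}$$

On $Y_2=Y\setminus Y_1$, the $j'$th cube in the path of $x$ belongs to the path of $y$. Write $y=t(1,\xi)$, $x=t'(1,\xi')$ and $v=(v_0,\bar v)\in\mathbb R\times\mathbb R^\nu$. Then

$$|\bar v-v_0\xi|=t'|\xi-\xi'|\lesssim u2^{-j'}=h'.$$

If $|v|$ exceeds a large constant multiple of $h'$, this forces $|v_0|\gtrsim|v|$. It then confines $\xi$ to a ball with centre $\bar v/v_0$ and radius $O(h'/|v|)$. Otherwise $h'/(1+|v|)$ is bounded below. In either case the possible directions $\xi$ form a set of measure $O(\{h'/(1+|v|)\}^\nu)$, and so

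$$\operatorname{vol}(Y_2)\lesssim u\Big(\frac{\rho h'}{1+|v|}\Big)^\nu.$$

Take the geometric mean of this bound, with weight $\theta/\nu$, and (18), with weight $1-\theta/\nu$. Using $\theta\le\nu/2$ again,

$$\operatorname{vol}(Y_2)(hh')^{-\theta}\lesssim ku\,h^{\nu-2\theta}\rho^\theta(1+|v|)^{-\theta}\le k\rho^{d-\theta}(1+|v|)^{-\theta}. \tag{20}$$

There are at most $(m+1)^4$ choices of indices, and $\rho\le2^m$. Thus (19) and (20) prove (17). $\square$

*Proof of Proposition 4.3.* Let $Z_i$ be the number of cubes of side $2^{-i}$ which are open together with all their ancestors of side at most $1/2$. Then $(Z_i)$ is a Galton–Watson process with bounded offspring and mean $2^{\nu-\theta}>1$. The martingale $Z_i2^{-i(\nu-\theta)}$ is bounded in $L^2$, so with positive probability it converges to a positive finite limit. The part of $H$ at level $i$ has volume of order $2^iZ_i$. On this event, therefore,

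$$\operatorname{vol}(H_m)\asymp2^{m(d-\theta)}. \tag{21}$$

Put $\widetilde G_m(v)=(1+|v|)^\theta G_m(v)$. This function is supported in a ball of radius $O(2^m)$. By Lemma 4.4, its norm in $L^k(dv)$ satisfies

$$\mathsf E\|\widetilde G_m\|_k^k\lesssim(m+1)^{4k}\,2^{md}\,2^{mk(d-\theta)}.$$

Markov's inequality and the Borel–Cantelli lemma show that almost surely, for every $k$,

$$\|\widetilde G_m\|_k\lesssim2^{m\{d-\theta+(d+1)/k\}}\qquad(m\ge0). \tag{22}$$

Fix a realization satisfying both (21) and (22).

Each point $z\in H$ is within a bounded distance of all the points of a subset of $H$, at the same level as $z$, whose volume is bounded below. If $z=t(1,\xi)$ has level $i\ge1$, take the points with first coordinate in $[\lfloor t\rfloor,\lfloor t\rfloor+1)$ and direction in the last cube of the path of $z$. This set has volume at least $1$ and bounded diameter. If $z$ has level zero or is the origin, take $H_0$.

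If $|x|\le2^m$, then $D(x)\le2^m$, and there is a point $z\in H_{m+1}$ with $|x-z|\le D(x)+1$. Writing $\phi_\eta(x)=e^{-\eta|x|}$, we conclude that

$$e^{-\eta D(x)}\lesssim(1_{H_{m+1}}*\phi_\eta)(x)\qquad(|x|\le2^m). \tag{23}$$

The upper bound in (14) follows from (21) and (23). The lower bound follows from (21), because $D=0$ on $H_m$ and $H_m\subset B(0,2^{m+1}\sqrt d)$.

Finally, (23) gives $O_{2^m,\eta}\lesssim G_{m+1}*\phi_\eta*\phi_\eta$. We have $1+|v|\le(1+|v-z|)(1+|z|)$, and the function $(1+|z|)^\theta(\phi_\eta*\phi_\eta)(z)$ belongs to every $L^p$ space. Hölder's inequality therefore yields

$$\sup_v(1+|v|)^\theta\,O_{2^m,\eta}(v)\lesssim\|\widetilde G_{m+1}\|_k.$$

Choose $k\ge(d+1)/\eta$ in (22). This proves (16) for $\rho=2^m$, and monotonicity in $\rho$ gives the general case. $\square$

*Proof of Theorem 4.1(ii).* Take $H$ from Proposition 4.3 with $\theta=\theta_1$. By (16), condition (15) holds for every probability measure $Q$. Apply Lemmas 4.2 and 2.2. $\square$

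## 5. Applications to Markov chain Monte Carlo

Comparing Theorems 3.1 and 4.1 gives the minimax orders.

**Corollary 5.1.** *For $d\ge2$ and $0<\delta\le r$, both identities in* (2) *hold, and the supremum in the second is attained by $Q_0$. Further:*

(i) *Let $r\ge\delta+\theta_0$. A single proposal achieves every order with $\alpha+\theta_0\beta<r$ throughout $\mathcal P(\delta,r)$. No single proposal achieves an order with $\alpha+\theta_0\beta>r$ throughout that class.*

(ii) *Let $r\ge\delta+\theta_1$. Every target in $\mathcal P(\delta,r)$ has a proposal achieving all orders with $\alpha+\theta_1\beta<r$. Some target in the class has no proposal achieving an order with $\alpha+\theta_1\beta>r$.*

Since $s(\theta_0)/\theta_0\ge1+\delta/\theta_0>1$, the proposal $Q_0$ gives order $(0,1)$ for every target satisfying (A1) and (A2), however small $\delta>0$ may be. The return time to a small set then has a finite second moment, so ergodic averages of bounded functions satisfy a central limit theorem (Tierney 1994, Theorem 4). This benefit of heavy-tailed proposals, emphasized by Jarner and Roberts (2007), thus extends to the whole class in every dimension $d\geq2$.

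The gain in the polynomial order, on the other hand, can vanish completely.

**Proposition 5.2.** *Let $d\ge5$ and $r>2$. There is a density $\pi\in\mathcal P(r-2,r)$, with $\pi(|x|>R)\asymp R^{-r}$, which has the following properties. Every nondegenerate centred Gaussian proposal gives all orders with $\alpha+2\beta<r$. No symmetric proposal distribution gives an order with $\alpha+2\beta>r$.*

*Proof.* Take the target from Theorem 4.1(ii) with $\delta=r-2$. Here $\theta_1=2$ and $s=r$, which proves the second property. For a Gaussian proposal $Q$, Lemma 3.2 with $R=R_0t^{1/2}$ and (A3) give

$$\pi(f^2)\lesssim t\,\mathcal E_Q(f)+t^{-r/2}.$$

The first property follows from Lemma 2.3. $\square$

For this target, the constant $2$ which Jarner and Tweedie (2003, Proposition 4.1) found on the half-line under a finite variance assumption holds with no assumption on the proposal. In particular it holds for singular proposals, such as updates along randomly chosen coordinates or directions. Within the class $\mathcal P(\delta,r)$, five is the smallest dimension in which this can happen: for $d\le4$, Theorem 3.1(ii) always provides a proposal with a constant at most $3/2$.
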